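# Simplification of Coercive Polynomials by Algebraic Substitutions and the Diffeomorphism Group of the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic method for simplifying an unconstrained optimization problem replaces one variable at a time. We prove that this method is complete for coercive polynomials in $n\neq4,5$ variables whose critical points have finite multiplicity. If a smooth coordinate transformation of $\mathbb R^n$ carries one such polynomial into another, then so does a finite sequence of globally invertible substitutions by analytic algebraic functions. In particular, for $n\ne4,5$, such substitutions reduce every coercive polynomial with a single, nondegenerate critical point to $c+y_1^2+\dots+y_n^2$. For rational coefficients, an algorithm finds them.

In any dimension $n$, this reduction is always possible if and only if the group of orientation-preserving diffeomorphisms of the closed $n$-ball is connected. For four variables, it is therefore equivalent to the statement that every orientation-preserving diffeomorphism of the 4-sphere is isotopic to the identity.

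**Key words.** Global optimization, nonlinear coordinate transformation, unimodal function, symbolic computation, Nash function, pseudo-isotopy.

**Mathematics Subject Classifications (2020).** 90C26, 90C23, 14P20, 57R50.

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

for a polynomial $f$ which is coercive, i.e., tends to $+\infty$ with $|x|$. If $f$ is quadratic, Lagrange's method of completing the square replaces the variables one after another until

$$f=c+y_1^2+\dots+y_n^2, \tag{1.2}$$

and the minimum point is found by back substitution.

Csendes and Rapcsák (1993) proposed treating general objective functions in the same way, each step replacing one variable by a function of all the variables. The method was implemented in a computer algebra system by Antal *et al.* (2013). Rapcsák and Csendes (1993) investigated when simplifying transformations exist, using the local Morse theorem and a change of the Riemannian metric on a bounded set. This leaves the basic question about the method unanswered. If a simplifying transformation exists at all, can it be replaced by finitely many substitutions, each having a finite symbolic description?

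Earlier results address parts of this question. A smooth coercive function with a single, nondegenerate critical point has the form (1.2) in suitable global coordinates; see Boumal *et al.* (2026), who also treat manifolds of minima. These coordinates are obtained by integrating a differential equation. The theory of Shiota (1987) and Coste and Shiota (1992) supplies algebraic diffeomorphisms, but does not decompose them into substitutions. Such decompositions are known locally (Rudin, 1976, Theorem 10.7) and on compact sets (Teshima *et al.*, 2020), with non-algebraic factors. On the whole space there are obstructions, both for homeomorphisms of the plane (Eggleston, 1955) and for polynomial automorphisms with polynomial factors (Shestakov and Umirbaev, 2004).

In this paper the question is answered affirmatively for $n\neq 4,5$, when the original and the simplified function are coercive polynomials with critical points of finite multiplicity (Theorem 5.1). Coercive rational functions whose denominators have no real zeros are covered as well. The substitutions are analytic, algebraic and invertible on all of $\mathbb R^n$, and the resulting identity is exact.

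The restriction on the dimension belongs to the problem itself. Theorem 6.1 shows that completeness in dimension $n$ is equivalent to the connectedness of the group of orientation-preserving diffeomorphisms of the $n$-ball. Theorems of Smale and Cerf give this connectedness for $n\ne4,5$.

Section 2 contains the definitions and two elementary lemmas. In Section 3, the charts produced by resolution of singularities are extended to compositions of global substitutions. In Section 4 they are used to make $f$ quadratic outside a ball. Section 5 proves the completeness theorem, and Section 6 its converse.

## 2. Algebraic Substitutions

Smooth means $C^\infty$. We write $J\varphi$ for the Jacobian matrix, $|\cdot|$ for the Euclidean or operator norm, $B^n$ for the closed unit ball, and $q(x)=|x|^2$. Basic facts on semialgebraic sets are taken from Bochnak *et al.* (1998). In particular, continuous semialgebraic functions on $\mathbb R^n$ have polynomial growth, and semialgebraic $C^r$ cut-off functions exist for finite $r$.

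DEFINITION 2.1. A function is *Nash* if it is real analytic and semialgebraic. On $\mathbb R^n$, these are the analytic functions $h$ satisfying a nontrivial polynomial equation $P(x,h(x))=0$.

A *substitution* is a diffeomorphism of $\mathbb R^n$ that changes at most one coordinate. It is *algebraic* if it is Nash. The group of finite compositions of algebraic substitutions is denoted by $T$.

DEFINITION 2.2. Let $\mathcal F_n$ be the set of coercive functions $P/Q$, where $P,Q$ are polynomials and $Q$ has no real zero. Let $\mathcal U_n$ be the set of smooth coercive functions having exactly one critical point, which is nondegenerate.

A critical point $c$ of $f$ has *finite multiplicity* if, for some $\nu$, all monomials of degree $\nu$ in $x-c$ belong to the ideal of formal power series generated by the partial derivatives of $f$.

Nondegenerate critical points have $\nu=1$. Critical points of finite multiplicity are isolated, so a Nash function with no other critical points has finitely many.

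EXAMPLE 2.1. Rosenbrock's function takes the form (1.2) after the substitutions $y_2=10(x_2-x_1^2)$ and $y_1=1-x_1$. Rational substitutions do not suffice in general, since $x^2+x^4$ requires $y=\pm x\sqrt{1+x^2}$.

EXAMPLE 2.2. An assumption of algebraicity on $f$ is needed; compare Eggleston (1955). The analytic function

$$f(x)=|x|^2+(x_1\sin|x|^2+x_2\cos|x|^2)^2$$

belongs to $\mathcal U_2$, since it is $u_1^2+2u_2^2$, where $u$ is $x$ rotated through the angle $|x|^2$. No finite sequence of $C^1$ substitutions brings it to the form (1.2).

Indeed, let $w(g)$ be the supremum of the net angles through which $\nabla g$ turns along arcs of level curves. If the substitution $s$ is increasing in the variable it changes, then $\nabla(g\circ s)$ and $(\nabla g)\circ s$ are never opposite. Reflections preserve $w$. Hence $w(g\circ s)\le w(g)+2\pi$ for every substitution, while $w(q)=2\pi$.

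In polar coordinates, $f=\rho^2(1+\sin^2\alpha)$ with $\alpha=\vartheta+\rho^2$. On the arc $0\le\alpha\le\pi/2$ of the curve $f=c$, the angle $\vartheta$ increases by $(c+\pi)/2$, and $\partial f/\partial\vartheta\ge0$. The gradient thus turns through at least $(c-\pi)/2$, and $w(f)=\infty$.

An intermediate class of maps will be convenient. Fix an integer $r\ge2$.

DEFINITION 2.3. A $C^r$ map on $\mathbb R^n$ is *admissible* if it is semialgebraic outside some ball. The group generated by the admissible substitutions is denoted by $T_r$. A *tolerance* is a function $\eta(1+|x|^2)^{-N}$ with $\eta>0$ and $N$ a positive integer.

Admissible diffeomorphisms form a group. Their derivatives up to order $r$ and their inverse Jacobian matrices have polynomial growth.

THEOREM 2.1 (Efroymson, 1982; Shiota, 1987, Chapter II). *For every semialgebraic $C^r$ function $u$ on $\mathbb R^n$ and every tolerance $\varepsilon$, there is a Nash function $v$ with $|\partial^\alpha(v-u)|\le\varepsilon$ for $|\alpha|\le r$.*

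The theorem extends to admissible $u$, because a compactly supported summand can be approximated by a polynomial times a semialgebraic cut-off function. We may also require $v-u$ to vanish to order $r$ at finitely many given points, meaning that its derivatives of order less than $r$ vanish there. For this, take a closer approximation and add a small interpolating polynomial divided by a fixed high power of $1+|x|^2$.

The first lemma is the classical decomposition used by Rudin (1976) and Teshima *et al.* (2020).

LEMMA 2.1. *Let $\varphi:\mathbb R^n\to\mathbb R^n$ satisfy $|J\varphi-I|\le1/2$. Then the maps $\varphi^{(j)}=(\varphi_1,\dots,\varphi_j,x_{j+1},\dots,x_n)$ are diffeomorphisms, and $\varphi$ is the composition of the $n$ substitutions $\varphi^{(j)}\circ(\varphi^{(j-1)})^{-1}$. These are Nash, semialgebraic $C^r$, or admissible whenever $\varphi$ is.*

*Proof.* The Jacobian matrix of $\varphi^{(j)}-\mathrm{id}$ has norm at most $1/2$. Apply the contraction principle and the inverse function theorem. □

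In particular, if $h$ is an admissible diffeomorphism, every sufficiently close admissible approximation $k$ is a diffeomorphism with $k\circ h^{-1}\in T_r$.

LEMMA 2.2. *Every Nash map in $T_r$ belongs to $T$.*

*Proof.* Let $\psi=s_m\circ\dots\circ s_1$ be such a map, and put $\psi_j=s_j\circ\dots\circ s_1$, $\psi_0=\mathrm{id}$. Each $\psi_j$ arises from $\psi_{j-1}$ by replacing one component with an admissible function. Make the same replacements with close Nash approximations of these functions. The resulting Nash maps $\psi_j'$ satisfy $|J\psi_j'(J\psi_j)^{-1}-I|\le1/2$, so they are diffeomorphisms. Consecutive ones share $n-1$ components, whence $\psi_m'\in T$. Finally, $\psi_m'\circ\psi^{-1}\in T$ by Lemma 2.1. □

## 3. Coordinate Systems at Infinity

Let $f=P/Q\in\mathcal F_n$ be positive. Consider the product of the homogenizations of $P$ and $Q$ with the equation of the hyperplane at infinity. Its real zeros form exactly that hyperplane. Principalization of this product gives the following statement.

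THEOREM 3.1 (Hironaka, 1964; Kollár, 2007, Chapter 3). *There are blow-ups $\beta_j:X_{j+1}\to X_j$, $0\le j<m$, of compact real algebraic manifolds along smooth centres $Z_j$, with $X_0=\mathbb RP^n$, having the following properties. Here $E_j$ is the preimage of the hyperplane at infinity.*

1. *$Z_j\subset E_j$, so that $X_j\setminus E_j=\mathbb R^n$.*
2. *Each point of $E_j$ is the origin of a Nash chart in which the branches of $E_j$ are $\{y_1=0\},\dots,\{y_d=0\}$, and in which $Z_j$, if it contains the point, is a coordinate subspace.*
3. *In such a chart of $X_m$, each of $f$ and $q$ is a nonvanishing Nash function times a monomial $y_1^{-a_1}\cdots y_d^{-a_d}$ with integer exponents.*

By coercivity, all the $a_i$ are positive.

DEFINITION 3.1. A *box* is a product of $n$ open intervals. A map between boxes is *tame* if it is a finite composition of semialgebraic $C^r$ diffeomorphisms between boxes, each changing one coordinate.

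Identifying every interval with $\mathbb R$ by a fixed Nash diffeomorphism shows that a tame map $\mathbb R^n\to\mathbb R^n$ belongs to $T_r$. Invertible linear maps are tame by Gaussian elimination. Consequently, so are permutations of the coordinates of a box.

Put $O_d=(0,\infty)^d\times\mathbb R^{n-d}$. A *corner chart* at $p\in E_j$ is a semialgebraic $C^r$ chart centred at $p$ in which the branches of $E_j$ are $\{y_1=0\},\dots,\{y_d=0\}$. It selects one of the $2^d$ local components of $X_j\setminus E_j$, namely $O_d$. We call these components the *orthants* at $p$.

LEMMA 3.1. *For every corner chart, the inverse of the chart agrees on $O_d$, near the origin, with a tame map $O_d\to\mathbb R^n$.*

*Proof.* Fix an increasing semialgebraic $C^r$ diffeomorphism $\kappa:(0,\infty)\to\mathbb R$ with $\kappa(t)=t$ for $t\ge1$.

1\. The assertion depends only on the point and the orthant. Let $\theta$ be the transition between two charts selecting the same orthant. After a permutation, $\theta_i$ has the sign of $y_i$ for $i\le d$. The linear part of $\theta$ multiplies these $y_i$ by positive constants. It acts on the other variables by an affine automorphism depending on $y_1,\dots,y_d$. Thus it is a tame map of $O_d$, and we may assume $J\theta(0)=I$.

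Let $\chi$ be a semialgebraic $C^r$ cut-off function with values in $[0,1]$, equal to one near the origin. For small $\eta>0$, Lemma 2.1 applies to $y+\chi(y/\eta)(\theta(y)-y)$. The $i$-th component of this map has the sign of $y_i$ for $i\le d$, so all its factors preserve $O_d$. Hence $\theta$ agrees near the origin with a tame map of $O_d$.

2\. On $X_0$, after a linear transformation of $\mathbb R^n$, any orthant is parametrized by $x=(1/y_1,y_2/y_1,\dots,y_n/y_1)$, $y_1>0$. Replacing the first component by $\kappa(1/y_1)$ gives the required tame map.

3\. We proceed by induction on $j$. Take an orthant at $p'\in E_{j+1}$, and let $p=\beta_j(p')$. We may assume $p\in Z_j$. Choose a chart at $p$ as in Theorem 3.1 such that the image of our orthant lies in $O_d$, and write $Z_j=\{y_i=0,\ i\in L\}$. Since $Z_j\subset E_j$, the set $L$ contains an index at most $d$.

The point $p'$ is a direction $[c_i]_{i\in L}$. Choose $l\in L$ with $c_l\ne0$, taking $l\le d$ if possible. Changing the sign of $y_l$ if necessary, we may assume $y_l>0$ on our orthant. Normalize $c_l=1$. In the usual coordinates $u$ at $p'$, the map $\beta_j$ is

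$$y_i=u_l(u_i+c_i)\quad(i\in L\setminus\{l\}),\qquad y_i=u_i\quad\text{otherwise}. \tag{3.1}$$

The orthant is given by $u_l>0$ and by $u_i>0$ for those $i\le d$ for which $i\notin L$ or $c_i=0$. Also, $c_i\ge0$ for $i\in L$, $i\le d$.

Make the replacements (3.1) one at a time. Each maps $\mathbb R$ onto $\mathbb R$, or $(0,\infty)$ onto $(0,\infty)$, in the variable concerned. This is the desired range, except when $i\le d$ and $c_i>0$. In that case use, instead of $u_i+c_i$, a semialgebraic $C^r$ diffeomorphism $\mathbb R\to(0,\infty)$ agreeing with it near zero.

If $l\le d$, the result is a tame map onto $O_d$. If $l>d$, the range of $y_l$ is still $(0,\infty)$. Choose $i\in L$ with $i\le d$. Our choice of $l$ implies $c_i=0$, so $y_l/y_i=1/u_i\ge1$ near $p'$. Replacing $y_l$ by $y_i\kappa(y_l/y_i)$ makes its range $\mathbb R$ and changes nothing near $p'$.

Thus $\beta_j$ agrees near $p'$ with a tame map between the two orthant boxes. Composing with the tame map for $p$ completes the induction. □

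## 4. Quadratic Form outside a Ball

We next construct a family of rays along which both $f$ and $q$ increase. The use of such rays goes back to Milnor (1968). Here they have to be semialgebraic, and motion along them has to be expressed by substitutions.

THEOREM 4.1. *For every positive $f\in\mathcal F_n$ there is a tame map $\sigma:\mathbb R^n\to\mathbb R^n$ such that $f(x)=|\sigma(x)|^2$ outside a ball.*

*Proof.* 1\. Cut $X_m$ along $E_m$: attach to $\mathbb R^n$ one point for each orthant at each point of $E_m$. This gives a compact manifold with corners $M$, with interior $\mathbb R^n$. Its boundary charts are the Nash corner charts, restricted to the closure of $O_d$.

Call a function on $M$ *regular* if, near each point, it is in a chart the restriction of a semialgebraic $C^r$ function defined on a full neighbourhood. By compactness, regular functions are semialgebraic on $\mathbb R^n$. They are dense in $C^1(M)$, by polynomial approximation and a partition of unity.

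2\. A partition of unity gives a smooth vector field $Y$ on $M$ which points strictly inward, i.e., $Yy_i>0$ on each face $y_i=0$. Near a boundary point, $\log f$ and $\log q$ have the form $-\sum a_i\log y_i$ plus a smooth function, with $a_i>0$. As $\partial M$ is compact, there is an $R$ such that

$$Y'\log f\le-1,\qquad Y'\log q\le-1\qquad\text{for }|x|\ge R, \tag{4.1}$$

for every continuous field $Y'$ sufficiently close to $Y$.

Put $V=\partial M\cup\{|x|\ge R\}$. The $Y$-trajectory of each point of $V$ reaches the sphere $|x|=R$ transversally. The point of arrival, divided by $R$, defines a smooth submersion $V\to S^{n-1}$ whose kernel is spanned by $Y$. Approximate it in $C^1$ by a regular map $\pi:V\to S^{n-1}$. If the approximation is close, then $\pi$ restricts to a diffeomorphism on $|x|=R$. Moreover, $\pi$ is a submersion whose kernel is spanned by a strictly inward field $Y'$ satisfying (4.1).

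The map

$$(\omega,\rho)=(\pi(x),|x|):\ \{|x|\ge R\}\to S^{n-1}\times[R,\infty) \tag{4.2}$$

is a proper local diffeomorphism which is bijective on the boundary. Hence it is a diffeomorphism. By (4.1), $\partial f/\partial\rho>0$ in these coordinates.

For $p\in\partial M$, the fibre of $\pi$ through $p$ enters the interior, so the ray $\omega=\pi(p)$ converges to $p$. Together with compactness, this shows that every fibre of $\pi$ contains exactly one boundary point.

3\. We claim that each $p\in\partial M$ has a neighbourhood $N_p\subset V$ with the following property: a semialgebraic $C^r$ diffeomorphism of $\mathbb R^n$ which is the identity outside $N_p$ and preserves $\pi$ is tame.

Take a corner chart $y$ at $p$, and extend $\pi$ to a full neighbourhood. Since $Y'$ is transverse to all the faces, $(\pi,y_1)$ is a local coordinate system. In it, the hyperplane $y_i=0$, $i\le d$, is a graph $y_1=b_i(\pi)$, with $b_1=0$. Put $v_i=y_1-b_i(\pi)$. Then $v_i$ has the sign of $y_i$, and $dv_i$ is a positive multiple of $dy_i$ at $p$. We can therefore add functions $v_{d+1},\dots,v_n$ of $\pi$ to obtain a corner chart $v$. In this chart, the last $n-1$ components of

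$$\Lambda(v)=(v_1\cdots v_d,\ v_2-v_1,\dots,v_d-v_1,\ v_{d+1},\dots,v_n)$$

are functions of $\pi$.

The map $\Lambda$ is tame on $O_d$. Indeed, for $1\le j\le d$, consider

$$(v_1\cdots v_d,\ v_2-v_1,\dots,v_j-v_1,\ v_{j+1},\dots,v_n).$$

When the last $n-1$ components are fixed, the first increases from $0$ to $\infty$ with positive derivative in $v_1$. So each of these maps is a diffeomorphism of $O_d$ onto a box, and consecutive ones differ in one component.

By Lemma 3.1, there is consequently a tame map $\Phi$ from $\mathbb R^n$ onto a box whose last $n-1$ components are functions of $\pi$ on some $N_p\cap\mathbb R^n$. A diffeomorphism as in the claim preserves these components everywhere. Its conjugate by $\Phi$ changes one coordinate, which proves the claim.

4\. By step 2 and compactness, there are a finite open cover $\Omega_1,\dots,\Omega_s$ of $S^{n-1}$ and an $R_1>R$ such that each set $\{\omega\in\Omega_j,\ \rho\ge R_1\}$ lies in some $N_p$. Choose $R_2\ge R_1$ such that $\sqrt f>R_1+1$ for $\rho\ge R_2$.

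Take semialgebraic $C^r$ functions $a(\rho)$ and $\lambda(\rho)$ as follows. The first satisfies $a'>0$, $a<R_1+1$, and $a(\rho)=\rho$ for $\rho\le R_1$. The second is nondecreasing, vanishes for $\rho\le R_2$, and equals one for large $\rho$. Set

$$S(\omega,\rho)=(1-\lambda)a+\lambda\sqrt f .$$

Then $\partial_\rho S=(1-\lambda)a'+\lambda\,\partial_\rho\sqrt f+\lambda'(\sqrt f-a)>0$. Define $\sigma(\omega,\rho)=(\omega,S)$ in the coordinates (4.2), and extend it by the identity. This is a semialgebraic $C^r$ diffeomorphism with $|\sigma|^2=f$ outside a ball.

Finally, take a semialgebraic $C^r$ partition of unity $\chi_j$ subordinate to the $\Omega_j$. Define the diffeomorphisms

$$\sigma_j(\omega,\rho)=\bigl(\omega,\ \rho+(\chi_1+\dots+\chi_j)(\omega)\,(S-\rho)\bigr).$$

We have $\sigma_0=\mathrm{id}$ and $\sigma_s=\sigma$, and each $\sigma_{j-1}^{-1}\circ\sigma_j$ is tame by step 3. □

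## 5. Completeness of the Substitution Method

Let $\mathrm{Diff}^+(B^n)$ be the group of smooth orientation-preserving diffeomorphisms of $B^n$. The boundary is not required to be fixed pointwise.

SMALE–CERF THEOREM (Smale, 1959; Cerf, 1968, 1970). *The group $\mathrm{Diff}^+(B^n)$ is connected for $n\le3$ and for $n\ge6$.*

A diffeomorphism is *conical* on a range of radii if it has there the form $\rho\omega\mapsto\rho\,k_\infty(\omega)$, where $k_\infty$ is a diffeomorphism of the unit sphere. We use the uniqueness of collars in the following standard form (Cerf, 1961). Every diffeomorphism of $B^n$ is isotopic to one which is conical near the boundary, and an isotopy between two such maps can be chosen conical near the boundary.

LEMMA 5.1. *If $\mathrm{Diff}^+(B^n)$ is connected, every admissible diffeomorphism $k$ which is conical outside a ball belongs to $T_r$.*

*Proof.* After a reflection and a rescaling, $k$ preserves orientation and is conical for $|x|\ge1/2$. Approximate it by a smooth diffeomorphism which is conical for $|x|\ge3/4$. Join the latter to the identity by an isotopy which is conical for $|x|\ge1$.

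Outside $B^n$ the Jacobian matrices are homogeneous of degree zero. Thus they and their inverses vary continuously in the supremum norm along the isotopy. We obtain diffeomorphisms $\mathrm{id}=l_0,l_1,\dots,l_N=k$, conical for $|x|\ge1$, with

$$|Jl_j\,(Jl_{j-1})^{-1}-I|\le1/4 .$$

For $0<j<N$, add to $l_j$ the term $\chi(|x|)\,|x|\,(P_j-l_j)(x/|x|)$. Here $\chi$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$, and $P_j$ is a polynomial map $C^1$-close to $l_j$ on the unit sphere. The new maps are admissible diffeomorphisms satisfying the same estimate with $1/2$. Apply Lemma 2.1 to consecutive quotients. □

The next lemma turns an approximate identity into an exact one. The form of the correction comes from Tougeron's implicit function theorem (Tougeron, 1972); we need it with estimates on the whole space.

LEMMA 5.2. *Let $f$ be a Nash function whose critical points have finite multiplicity, with common exponent $\nu$, and let $r=4\nu$. There is a tolerance $\varepsilon$ with the following property. If a Nash function $e$ vanishes to order $r$ at the critical points and $|\partial^\alpha e|\le\varepsilon$ for $|\alpha|\le r$, then $f+e=f\circ\theta$ for some $\theta\in T$.*

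*Proof.* 1\. Put $G=\nabla f$. In the ring of Nash functions, let $\mathfrak a$ be the ideal generated by the components of $G$, and $\mathfrak m_c$ the ideal generated by those of $x-c$. A Nash function vanishing on an affine hyperplane is divisible by its equation. Successive division shows that a function vanishing to order $s$ at $c$ belongs to $\mathfrak m_c^s$.

At a critical point $c$, truncating the formal identities of Definition 2.2 gives $\mathfrak m_c^\nu\subset\mathfrak a+\mathfrak m_c^{\nu+1}$. By Nakayama's lemma, there is a Nash function $\Delta_c$ with $\Delta_c(c)=1$ and $\Delta_c\mathfrak m_c^\nu\subset\mathfrak a$. In particular, $|G|\ge\mathrm{const}\cdot|x-c|^\nu$ near $c$. Moreover,

$$\Bigl(|G|^4+\sum_c\Delta_c^4\Bigr)e\in\mathfrak a^4 .$$

The first factor has no zero, so $e\in\mathfrak a^4$. Thus $e=G^TbG$ for a matrix $b$ with entries in $\mathfrak a^2$.

2\. Let $\delta$ be a tolerance with $|\nabla\delta|\le\sqrt\delta$; this holds whenever $\eta\le N^{-2}$ in Definition 2.3. Put

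$$u=\delta+|G|^2,\qquad a=\frac{eI+\delta b}{u}. \tag{5.1}$$

The matrix $a$ is Nash, and $G^TaG=e$. We claim that $a$ and its first derivatives can be made smaller than any prescribed tolerance, by choosing $\varepsilon$ independently of $e$, and then $\delta$.

We have $|\nabla u|\le(1+2|JG|)\sqrt u$. Away from the critical points, therefore,

$$|e/u|+|\nabla(e/u)|\le\frac{|e|+|\nabla e|}{|G|^2}+\frac{(1+2|JG|)\,|e|}{|G|^3}.$$

A suitable $\varepsilon$ makes the right-hand side as small as required. Near a critical point this follows from Taylor's formula and $r=4\nu$. Elsewhere it follows from the polynomial growth of $1/|G|$ and $JG$.

Since the entries of $b$ lie in $\mathfrak a^2$, there is a polynomial $w$ such that $|b|\le wu$ and $|\nabla b|\le w\sqrt u$. Hence

$$|\delta b/u|\le w\delta,\qquad|\nabla(\delta b/u)|\le w\,(3+2|JG|)\sqrt\delta .$$

A suitable $\delta$ makes these terms as small as required too.

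3\. By division, $f(x+v)=f(x)+G(x)^Tv+v^TH(x,v)v$ with a Nash matrix $H$. The map $\theta(x)=x+A(x)G(x)$ satisfies $f\circ\theta=f+e$ provided that

$$A+A^TH(x,AG)A=a. \tag{5.2}$$

Let the polynomial $w_0\ge1$ bound $H(x,AG(x))$ and its first derivatives in $(x,A)$ for $|A|\le1$. On the ball $|A|\le1/(8w_0)$, the second term of (5.2) has derivative in $A$ of norm at most $1/2$. If $|a|<1/(16w_0)$, there is thus a unique solution in this ball, and

$$|A|\le2|a|,\qquad|\nabla A|\le2\bigl(|\nabla a|+w_0|A|^2\bigr).$$

The solution is semialgebraic by uniqueness, and analytic by the implicit function theorem. By step 2 we can ensure $|J\theta-I|\le1/2$. Lemma 2.1 gives $\theta\in T$. □

THEOREM 5.1. *Assume that $\mathrm{Diff}^+(B^n)$ is connected, as it is for $n\ne4,5$. Let $f,g\in\mathcal F_n$, and let the critical points of $f$ have finite multiplicity. If $f=g\circ h$ for a smooth diffeomorphism $h$ of $\mathbb R^n$, then*

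$$f=g\circ s_m\circ\dots\circ s_1\quad\text{on }\mathbb R^n$$

*for finitely many algebraic substitutions $s_1,\dots,s_m$.*

*Proof.* Adding a constant, assume that $f$ and $g$ are positive. Take $r$ from Lemma 5.2, and take $\sigma_f,\sigma_g\in T_r$ from Theorem 4.1. Put $k=\sigma_g\circ h\circ\sigma_f^{-1}$. For some $R$, both $f\circ\sigma_f^{-1}$ and $g\circ\sigma_g^{-1}$ equal $q$ on $|x|\ge R$, and $k$ preserves the norm there. Thus $k(\rho\omega)=\rho\,k_\rho(\omega)$ for $\rho\ge R$, where the $k_\rho$ are diffeomorphisms of the sphere.

We modify this family for $\rho\ge R+1$. First reparametrize it so that it becomes constant. Then move its constant value, by normalized linear interpolation, to a $C^1$-close Nash diffeomorphism of the sphere. This gives an admissible diffeomorphism $k'$ which equals $k$ for $|x|\le R$, preserves the norm elsewhere, and is conical outside a ball. By Lemma 5.1,

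$$h'=\sigma_g^{-1}\circ k'\circ\sigma_f\in T_r,\qquad f=g\circ h'.$$

Choose a Nash approximation $\varphi$ of $h'$ such that $\varphi-h'$ vanishes to order $r$ at the critical points of $f$. If it is close enough, then $\varphi\in T_r$, and so $\varphi\in T$ by Lemma 2.2.

The Nash function $e=g\circ\varphi-f=g\circ\varphi-g\circ h'$ vanishes to order $r$ at these points. The derivatives of $g$, and those of $h'$ up to order $r$, have polynomial growth. Hence $e$ satisfies the bounds of Lemma 5.2 when $\varphi$ is close enough to $h'$. We obtain $g\circ\varphi=f\circ\theta$ with $\theta\in T$, that is, $f=g\circ\varphi\circ\theta^{-1}$. □

COROLLARY 5.1. *If $\mathrm{Diff}^+(B^n)$ is connected, every $f\in\mathcal F_n\cap\mathcal U_n$ is reduced to the form (1.2) by finitely many algebraic substitutions.*

*Proof.* It suffices to recall the smooth global Morse lemma (cf. Boumal *et al.*, 2026). Let $c=\min f$, and let $\phi$ be a chart at the minimum point with $f=c+|\phi|^2$. Choose a vector field $X$ with $Xf=2(f-c)$ which is the Euler field of this chart near the minimum. By coercivity, its flow $X^t$ is complete and tends to the minimum as $t\to-\infty$. The formula $h(x)=e^t\phi(X^{-t}x)$, for large $t$, defines a diffeomorphism with $f=c+q\circ h$. □

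REMARK 5.1. Connectedness was used only to put $h'$ in $T_r$. In every dimension, the same proofs give a Nash diffeomorphism $\psi$ with $f=c+|\psi|^2$ for $f\in\mathcal F_n\cap\mathcal U_n$. Thus $f$ is strictly geodesically convex on all of $\mathbb R^n$ for the complete flat metric $J\psi^TJ\psi$, whose coefficients are algebraic. For these functions, this is a global and algebraic form of Theorem 5.1 of Rapcsák and Csendes (1993).

COROLLARY 5.2. *There is an algorithm which, given a polynomial with rational coefficients in $n\neq4,5$ variables, decides whether a smooth coordinate transformation brings it to the form (1.2). If so, it produces algebraic substitutions which do this.*

*Proof.* The condition is $f\in\mathcal U_n$. This is a first-order sentence over the reals, and is decided by Tarski's algorithm.

By the Artin–Mazur theorem (Bochnak *et al.*, 1998, Section 8.4), every Nash function is a component of a continuous semialgebraic solution $z(x)$ of a polynomial system $P(x,z)=0$, along which $\partial P/\partial z$ has full column rank. Conversely, such a solution is Nash by the implicit function theorem.

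Fix the number of substitutions, the variables they change, and the sizes and degrees of these descriptions. The existence of coefficients for which the descriptions define substitutions giving (1.2) is again a first-order sentence. Test all such choices in turn. By Corollary 5.1 one succeeds, and quantifier elimination then provides real algebraic coefficients. □

## 6. Necessity of the Topological Condition

Call two Nash functions in $\mathcal U_n$ *linked* if they are joined in $\mathcal U_n$ by a polygonal path with Nash vertices. Composing both functions with the same Nash diffeomorphism preserves this relation.

LEMMA 6.1. *For every $\psi\in T$, the function $q\circ\psi$ is linked to $q$.*

*Proof.* By the preceding observation and induction, it suffices to treat one substitution. By symmetry, let it be $(x',x_n)\mapsto(x',h(x))$. Let $z(x')$ be the zero of $h(x',\cdot)$, which is a Nash function, and put $z_0=z(0)$, $\zeta=(z-z_0)^2$. Since $\nabla\zeta(0)=0$, we can choose $W=K(1+|x'|^2)^N$ with $|\nabla W|>|\nabla\zeta|$ for $x'\ne0$. Use the vertices

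$$|x'|^2+h^2,\qquad W+(x_n-z)^2,\qquad W+(x_n-z_0)^2,\qquad q .$$

All functions on this path are coercive.

On the first segment, the derivative in $x_n$ has the sign of $x_n-z$. On the graph of $z$, the functions $h^2$ and $(x_n-z)^2$ have zero differential. Hence $(0,z_0)$ is the only critical point, and its Hessian is positive definite.

The functions on the second segment are

$$W+\tau(1-\tau)\zeta+\bigl(x_n-(1-\tau)z-\tau z_0\bigr)^2,\qquad0\le\tau\le1 .$$

They belong to $\mathcal U_n$ by the choice of $W$. The third segment consists of strongly convex functions. □

THEOREM 6.1. *For every $n$, the following statements are equivalent.*

1. *Any two coercive polynomials on $\mathbb R^n$ with critical points of finite multiplicity which differ by a smooth coordinate transformation also differ by finitely many algebraic substitutions.*
2. *Every polynomial in $\mathcal U_n$ is reduced to the form (1.2) by finitely many algebraic substitutions.*
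3. *The group $\mathrm{Diff}^+(B^n)$ is connected.*

*Proof.* Statement 3 implies 1 by Theorem 5.1, and 1 implies 2 by the global Morse lemma. Assume 2, and let $k\in\mathrm{Diff}^+(B^n)$. After an isotopy, $k$ is conical near the boundary. Extend it conically to $\mathbb R^n$. Then $f_0=q\circ k$ belongs to $\mathcal U_n$ and equals $q$ for $|x|\ge1$.

1\. Let the polynomial $P$ be $C^2$-close to $f_0$ on $|x|\le3$, and put $f=P+(|x|^2/4)^N$. For large $N$, the polynomial $f$ is coercive, is $C^2$-close to $f_0$ on $B^n$, and satisfies $x^T\nabla f>0$ for $|x|\ge1$. So the segment from $f_0$ to $f$ lies in $\mathcal U_n$. By statement 2 and Lemma 6.1, it continues as a polygonal path with Nash vertices to $c+q$. Subtracting the minimum values gives a piecewise smooth, uniformly coercive path $f_\tau\in\mathcal U_n$, with $\min f_\tau=0$ and $f_1=q$.

2\. There is an $R_0\ge1$ such that, for $|x|\ge R_0$ and all $\tau$, no nontrivial nonnegative combination of $\nabla f_\tau$ and $\nabla q$ vanishes. On the first segment this follows from $x^T\nabla f_\tau>0$.

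For the other segments we use an argument of Milnor (1968). The points at which a nontrivial nonnegative combination of the gradients of the Nash vertices vanishes form a semialgebraic set. If it were unbounded, it would contain a semialgebraic curve tending to infinity. Every vertex is coercive, and so would eventually have positive derivative along this curve. This is a contradiction.

3\. Let $\beta$ be smooth, zero on $[0,R_0^2]$, with $\beta'>0$ beyond this interval. Let $\alpha$ be smooth, nondecreasing and eventually constant, with $\alpha(t)=t$ for

$$t\le1+\max\{f_\tau(x):\ |x|\le R_0,\ 0\le\tau\le1\}.$$

Put $F_\tau=\alpha(f_\tau)+\beta(q)$. By step 2, each $F_\tau$ has exactly one critical point, which is nondegenerate and has value zero. Outside a ball, $F_\tau$ is independent of $\tau$. Moreover, $\gamma=\alpha+\beta$ is strictly increasing, and

$$F_1=\gamma\circ q,\qquad F_0=\gamma\circ q\circ k. \tag{6.1}$$

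The function $\partial_\tau F_\tau$ has compact support and vanishes at the critical point. Near that point the components of $\nabla F_\tau$ are coordinates. Hence there is a compactly supported vector field $X_\tau$, piecewise smooth in $\tau$, with $X_\tau F_\tau=-\partial_\tau F_\tau$. Its flow satisfies $F_\tau\circ\theta_\tau=F_0$. By (6.1), the diffeomorphism $l=k\circ\theta_1^{-1}$ preserves the norm.

4\. The maps $l(tx)/t$, $0<t\le1$, preserve the norm and tend to $Jl(0)\in SO(n)$. Take a ball of radius $R\ge1$ about the origin containing the supports of all the $X_\tau$. Both $l$ and $\theta_1$, and therefore $k$, are isotopic to the identity among its diffeomorphisms. Finally, the maps $k(\rho x)/\rho$, $1\le\rho\le R$, join the restriction of $k$ to $B^n$ with its rescaled restriction to this larger ball. So $k$ is isotopic to the identity in $\mathrm{Diff}^+(B^n)$. □

COROLLARY 6.1. *Every polynomial in $\mathcal U_4$ is reduced to the form (1.2) by finitely many algebraic substitutions if and only if every orientation-preserving diffeomorphism of $S^4$ is smoothly isotopic to the identity.*

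*Proof.* The group $\mathrm{Diff}^+(B^4)$ fibres over $\mathrm{Diff}^+(S^3)$. The inclusion of $SO(4)$ in the base is a homotopy equivalence (Hatcher, 1983), and rotations extend over the ball. Thus $\mathrm{Diff}^+(B^4)$ is connected if and only if its subgroup fixing the boundary pointwise is connected. It is classical that this subgroup has the same group of components as $\mathrm{Diff}^+(S^4)$ (Cerf, 1968). □

A diffeomorphism of $S^4$ which preserves orientation and is not isotopic to the identity has been announced by Gabai *et al.* (2025). That result is not used here. By Corollary 6.1, any such diffeomorphism yields a polynomial in $\mathcal U_4$ which no finite sequence of algebraic substitutions reduces to (1.2).

REMARK 6.1. Two additional variables always remove the obstruction. If $n=4$ or $5$ and $f\in\mathcal F_n\cap\mathcal U_n$, then Corollary 5.1 applies to $f+x_{n+1}^2+\dots+x_6^2$.

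## 7. Concluding Remarks

For $n\neq4,5$ and coercive polynomials with critical points of finite multiplicity, nothing is lost by changing one variable at a time and using only algebraic functions. This covers multimodal problems too. For example, if smooth coordinates turn $f$ into a polynomial in $m$ variables plus the squares of the other $n-m$, then Theorem 5.1 achieves the same reduction of variables by substitutions.

The results concern what symbolic computation can achieve in principle. No bound on the number or the degrees of the substitutions has been proved, and the search in Corollary 5.2 is not claimed to be efficient. Coercivity is used in the construction of the rays in Section 4, so problems with unbounded sets of minimum points are not covered. It also remains to be decided whether, for $n\ne4,5$, every Nash diffeomorphism of $\mathbb R^n$ belongs to $T$.
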